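# A driven Ising network can learn an extensive number of fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising spins that are repeatedly exposed to a set of random fields can come to absorb less work from those fields than from new ones. We determine how many fields $N$ spins can learn in this way. We assume fixed pair couplings, Arrhenius rates with site-dependent barriers, a thermal initial state, and Gaussian fields of any fixed strength relative to the temperature.

We construct a bounded-degree network, with couplings and barriers $O(\log N)$, whose absorbed work recognizes $P$ training fields with error at most $e^{-cN/P}+1/N$. This holds for $\sqrt N\le P\le N$, throughout a polynomial window of training times. No readout of the final configuration of any network has error below $\frac14 2^{-N/(P-1)}$. The optimal capacity is therefore of order $N$. It falls to $O(\sqrt N)$ for uncoupled spins, and for arbitrary couplings in the limit of rapid switching. The construction draws on a universality theorem. With static fields allowed, every local spin-flip dynamics with positive rates, reversible or not, is a limit of randomly driven pair-coupled networks with separated time scales.

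## I. Introduction

Driven matter can keep a record of the forces that acted on it [4]. Gold and England [3] found such a record in simulations of a spin glass. After exposure to a few magnetic fields, the glass absorbs little work from them and more from an unfamiliar field. Chapter 6 of Zhong's thesis [1], based on [2], treats this behavior as learning and estimates from the absorbed work that 256 spins hold about 15 fields. The thesis asks more broadly whether many-body systems can be configured to learn through their natural dynamics.

Simulations leave two basic questions open. How does the number of learnable fields grow with $N$? Do the couplings achieve anything that independent spins cannot? We answer both:

1. A suitably coupled network recognizes order $N$ fields through its absorbed work, after polynomially long training. This is optimal up to a constant factor. The network has no clock, no adjustable couplings, and no power source other than the fields it learns.
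2. Uncoupled spins recognize only $O(\sqrt N)$ fields, however their final configuration is read. The same limit holds for arbitrary couplings under rapid switching. A sparse random glass attains order $\sqrt N$ in its rapid-switching steady state, at every temperature.
3. An arbitrarily weak random drive can power any local spin-flip dynamics with positive rates, in a limit of separated time scales and many fields.

A gap between $\sqrt N$ and nearly $N$ is familiar from models of synapses [5–7], and the bound of order $N$ is familiar from approximate membership testing [8]. Those models postulate an update rule. In other physical models of learning, the couplings themselves evolve [9]. Here the update, its energy supply and the readout must all come from one fixed pair Hamiltonian, with rates that obey detailed balance at every instant. We know of no earlier capacity theorem in this setting.

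Our construction combines a fluctuation-driven ratchet [10] with Brownian clockwork in the spirit of Bennett [11]. Owen and Horowitz [12] showed that abstract kinetic schemes can have a sensitivity exponential in their number of binary units. Exponentially long paths among the solutions of local constraints, and reductions that preserve such paths, appear in [13]. Universality is known for equilibrium spin models [14], and nonequilibrium dynamics can be imitated by periodic protocols designed for the purpose [15,16]. Our drive is unstructured noise.

Section II defines the model and Section III states the results. Section IV averages over the drive. Sections V–VII contain the proofs, and Section VIII discusses their scope.

## II. Setup: network, drive and readout

### A. Network

Energies are measured in units of $k_{\rm B}T$. A *network* consists of spins $s_1,\dots,s_N\in\{\pm1\}$, symmetric couplings $J_{jk}$ with $J_{jj}=0$, and barriers $B_j$. In a field $A\in\mathbb R^N$ its energy is $\sum_{j<k}J_{jk}s_js_k+A\cdot s$. Spin $j$ flips at rate

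$$\omega_j(s,A)=\exp\Big[s_j\Big(\sum_kJ_{jk}s_k+A_j\Big)-B_j\Big].\tag{1}$$

This equals $e^{-B_j-\delta E/2}$, where $\delta E$ is the energy change. It is the rate used in [1], except that our barriers may depend on the site.

### B. Drive

A *drive* consists of $P\ge2$ independent fields $A^1,\dots,A^P\sim\mathcal N(0,\sigma^2I_N)$, with $\sigma>0$ fixed. The network starts in its zero-field Gibbs state $\pi_0$. Training consists of $T\ge1$ presentations, each of which applies an independently and uniformly chosen field of the drive.

Each presentation lasts one unit of time. A negative barrier thus describes a spin that is fast compared with the switching. We write $s$ for the final configuration and $\nu$ for the index of the last field.

### C. Readout

After training, the field is switched to a test field $A'$. With probability $1/2$ it is *familiar*: $A'=A^\mu$, with $\mu$ uniform among the indices other than $\nu$. Otherwise it is *novel*: a fresh Gaussian field. The switch does work

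$$W=(A'-A^\nu)\cdot s .$$

A *readout* guesses which case occurred from $(s,A^\nu,A')$. It may depend on the network and on $\sigma,P,T$, but has no other access to the drive. A threshold on $W$ is one example.

Let $\mathcal E$ be the least error probability of any readout. The *advantage* $\Delta=1-2\mathcal E$ is the total variation distance between the familiar and novel laws. Constants $c,C$ may depend on $\sigma$ and may change from line to line.

## III. What a driven network can learn

### A. Capacity: Is extensive memory possible?

**Theorem 1.** *For every $\sigma>0$ and $k\ge1$ there are $a,c,C>0$ such that, for all large $N$, some network of $N$ spins has the following properties.*

1. *Each spin is coupled to at most $C$ others. All $|J_{ij}|$ and $|B_j|$ are at most $C\log N$, and the barriers take two values.*
2. *Whenever $\sqrt N\le P\le N$ and $N^a\le T\le N^{a+k}$, a threshold on $W$ has error probability at most $e^{-cN/P}+1/N$.*

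**Absorbed work can recognize a number of fields proportional to the number of spins, at any fixed error level.**

### B. Limits: Which resources are needed?

Let $r_j=\max_s\omega_j(s,0)$. Define $R=\sum r_jr_k$, where the sum runs over ordered pairs with $j=k$ or $J_{jk}\neq0$.

**Theorem 2.** *The following hold for every network and all $P,T$, with $C$ depending only on $\sigma$.*

*(a) $\mathcal E\ge\frac14\,2^{-N/(P-1)}$ and $\Delta^2\le N/(P-1)$.*

*(b) If $J=0$, then $\Delta^2\le C\sqrt N/P$.*

*(c) $\Delta^2\le C\,(N/P^2+TR/P)$.*

*Rapid switching* means multiplying all rates by $\varepsilon\to0$ while $\varepsilon T$ and $N$ stay fixed. Then $TR\to0$, and (c) gives $\Delta\le C\sqrt N/P$ for all couplings and all training durations.

**Corollary 1.** *Consider the glass of [1]: an Erdős–Rényi graph of fixed mean degree, Gaussian couplings of any fixed variance, and a common barrier $B$. Put $t=Te^{-B}$.*

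*(i) If $P\gg(1+t)\sqrt N$, then $\Delta\to0$ in probability.*

*(ii) Take the rapid-switching limit and then $t\to\infty$, both before $N\to\infty$. If $P\gg\sqrt N$, then $\Delta\to0$. If $P\ll\sqrt N$, a threshold on $W$ has vanishing error.*

**Passing the square-root scale requires couplings, and it is impossible in the limit of rapid switching.**

### C. Universality: Which dynamics can noise power?

In this subsection we allow static fields, which are added to $A_j$ in (1).

**Theorem 3.** *Fix $\sigma>0$ and $d\ge1$. Let $w_i(x)$ be flip rates for $m$ spins, with $|\log w_i|\le d$. Suppose that each rate depends on at most $d$ spins and each spin affects at most $d$ rates, counting its own in both cases.*

*One can add at most $Cm$ spins, with degrees, pair couplings and static fields bounded by $C=C(\sigma,d)$, and choose constants $c_i>0$, so that the following holds. Set $e^{-B_i}=\varepsilon c_i$ on the original spins and $e^{-B_j}=1/\varepsilon$ on the added ones. Let $\varepsilon\to0$ and then $P\to\infty$. From any initial configuration, the original spins at times $\lfloor t/\varepsilon\rfloor$ converge in finite-dimensional distributions to the chain with rates $w_i$.*

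The rates $w_i$ need not obey detailed balance. For example, one spin may follow another without acting back on it. At $\sigma=0$ only reversible chains can arise.

**A random drive of any nonzero strength frees the slow spins from detailed balance.**

## IV. Averaging over the drive

Choose a set of mutually uncoupled *fast* spins $f$, each with $e^{-B_j}=\Gamma$. Call the remaining spins $x$ *slow*. Given the drive, the *averaged chain* on the slow spins has rates

$$\bar\omega_i(x)=\frac1P\sum_\mu\big\langle\omega_i(x,f,A^\mu)\big\rangle .$$

The bracket is the equilibrium average over $f$, given $x$ and $A^\mu$.

**Proposition 1.** *Fix the drive and the initial configuration. Suppose that the total flip rate of the slow spins never exceeds $\Omega\le1$. Then their joint law at times $0,\dots,T$ is within $CT\Omega(\Omega+N/\Gamma)$ of that of the averaged chain, in total variation.*

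*Up to a further error $\Omega+N/\Gamma$, the final state has the following law. The index $\nu$ is uniform, $x$ is independent of $\nu$ and distributed as the averaged chain at time $T-1$, and $f$ is in equilibrium given $x$ and $A^\nu$. If there are no fast spins, the terms $N/\Gamma$ are absent.*

*Proof.* Consider one presentation with the slow spins held fixed. Each fast spin is independently resampled from equilibrium at rate at least $2\Gamma$. After time $u$ the fast spins are therefore within $Ne^{-2\Gamma u}$ of equilibrium.

The probability that the first slow flip occurs during this presentation, at spin $i$, is

$$\int_0^1\mathbb E\Big[\omega_i\exp\Big(-\int_0^u\sum_{l\text{ slow}}\omega_l\Big)\Big]du ,$$

where the expectation refers to the process with slow spins held fixed. Replacing this by $\langle\omega_i\rangle$ costs at most $\Omega^2+\Omega N/\Gamma$, summed over $i$. Two slow flips have probability at most $\Omega^2$. The same $\Omega^2$ bounds apply to the averaged chain.

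The field index is independent of the past. Averaging over it shows that the two one-step laws differ by at most $C\Omega(\Omega+N/\Gamma)$, whatever the past. Coupling step by step proves the first claim. For the second, apply the first up to time $T-1$ and hold the slow spins fixed during the last presentation. ∎

For later use, define

$$a_j^\pm=\frac1P\sum_\mu e^{\pm A_j^\mu},\qquad h_j=\tfrac12\log\frac{a_j^+}{a_j^-}.$$

A slow spin with no fast neighbor has averaged rate $\omega_j(s,0)\,a_j^{s_j}$. Its detailed-balance ratio is that of a spin in the static field $h_j$.

## V. Proof of universality

Couple a fast spin to $x\in\{\pm1\}^d$ with couplings $J\in\mathbb R^d$, and give it a static field $b$. Write $u=b+J\cdot x$. Averaged over a field $A\sim\mathcal N(0,\sigma^2)$, the fast spin equals $+1$ with probability

$$\eta(u)=\mathbb E\,\frac1{1+e^{2(u+A)}}=1-\eta(-u).$$

Put $\kappa=e^{2\sigma^2}>1$. Then $\eta(u)\le\kappa e^{-2u}$, and $\eta(u)\sim\kappa e^{-2u}$ as $u\to\infty$.

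The fast spin multiplies the flip rate of $x_i$ by $e^{V_i(x)}$, where

$$V_i(x)=\log\big[\eta(u)e^{J_ix_i}+\eta(-u)e^{-J_ix_i}\big].$$

Regard $V=V(J,b)$ as a vector with coordinates indexed by pairs $(i,x)$. Let $\mathcal L$ be the subspace of vectors of the form $c_i+b_ix_i$. These are the contributions of barriers and static fields on the slow spins.

**Proposition 2.** *Every vector is the sum of an element of $\mathcal L$ and finitely many vectors $V(J,b)$. On bounded sets of targets, the number of terms and all their parameters can be kept bounded.*

*Proof.* Let $\mathcal C$ be the closed convex cone generated by $\mathcal L$ and the vectors $V$. We first show that $\mathcal C$ is the whole space.

As for restricted Boltzmann machines [17], we let the added spin single out a vertex $v$. Take $J_i=v_iL_i$ with $L_i>0$, and choose $b$ so that

$$u=u_0-2\sum_{i:\,x_i\ne v_i}L_i .$$

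Subtracting $J_ix_i\in\mathcal L$ leaves

$$\tilde V_i(x)=\log\big[\eta(u)+\eta(-u)e^{-2J_ix_i}\big].$$

*Vertices.* Take $u_0=0$ and all $L_i=L\to\infty$. For $x\neq v$ we have $\eta(-u)e^{2L}\le\kappa e^{-2L}$, so $\tilde V_i(x)\to0$. At $x=v$ the limit is $-\log2$. Hence $-\mathbf 1_v\in\mathcal C$, where $\mathbf 1_v$ indicates the coordinates with $x=v$. Since $\sum_v\mathbf 1_v\in\mathcal L$, also $\mathbf 1_v\in\mathcal C$.

*Edges.* Fix $i$, and let $v^i$ be $v$ with spin $i$ flipped. Take $u_0=L_i=L$, and $L_l=2L$ for $l\ne i$. As $L\to\infty$,

$$e^{\tilde V_i(v)}\sim(\kappa+1)e^{-2L},\qquad e^{\tilde V_l(v)}\sim\kappa e^{-2L},\qquad e^{\tilde V_i(v^i)}\to1+\kappa,\qquad e^{\tilde V_l(v^i)}\to1 .$$

At every other vertex $u\le-3L$, so $\tilde V\to0$ there. Adding $(2L-\log\kappa)\mathbf 1_v$ shows that $\mathcal C$ contains

$$G_{i,v}=\log(1+1/\kappa)\,\mathbf e_{i,v}+\log(1+\kappa)\,\mathbf e_{i,v^i},$$

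where the $\mathbf e_{i,x}$ are the coordinate vectors. Since $\sum_vG_{i,v}\in\mathcal L$, the cone also contains $-G_{i,v}$. Because $\kappa\ne1$, the vectors $G_{i,v}$ and $G_{i,v^i}$ span $\mathbf e_{i,v}$ and $\mathbf e_{i,v^i}$. Thus $\mathcal C$ is the whole space.

*Exact sums.* Let $\Sigma$ be the set of sums in the statement. A dense convex cone is the whole space, so finitely many generators span it with nonnegative coefficients. Rounding those coefficients puts every vector within a fixed distance $\rho_1$ of $\Sigma$.

The map $V$ is smooth and $V(0,0)=0$. A linear functional that annihilates $\mathcal L$ and all first derivatives of $V$ therefore annihilates $\mathcal C$, and is zero. Hence the map that adds sufficiently many copies of $V$ to an element of $\mathcal L$ has a surjective differential at some point. So $\Sigma$ contains a ball, say with center $z$ and radius $\rho_2$.

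Choose an integer $l>\rho_1/\rho_2$. Then $\Sigma$ contains the ball of radius $\rho_1$ about $lz$. Given a target $y$, pick $y'\in\Sigma$ within $\rho_1$ of $y-lz$. Then $y-y'\in\Sigma$, so $y\in\Sigma$. All choices are bounded when $y$ is. ∎

*Proof of Theorem 3.* For each $i$, apply Proposition 2 to the spins on which $w_i$ depends. Take the target $\log w_i-\sigma^2/2$ in direction $i$, and zero in the other directions. Use separate fast spins for different $i$.

Fields on distinct spins are independent, so their contributions to the averaged rates multiply as $P\to\infty$. The field on spin $i$ itself contributes $e^{\sigma^2/2}$. Hence $\bar\omega_i/\varepsilon\to w_i$ almost surely. Proposition 1 completes the proof. ∎

## VI. Construction of the learning network

We now prove Theorem 1. Each memory cell is a rotor pushed in opposite directions by two fast spins. A finite drive leaves an imbalance of order $P^{-1/2}$ per turn. A gear train forces the rotor to make order $N$ turns between its two parking positions, so the sign of the imbalance decides where it parks. The parked rotor then polarizes the same two fast spins against their average training fields.

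We use static fields at first and remove them in Section VI.C.

### A. The rotor

A rotor consists of two slow spins $(x_1,x_2)$. Label its states cyclically by $q\in\mathbb Z_4$, with $q=0$ at $(-1,1)$ and $q=2$ at $(1,-1)$. The *affinity* of a set of rates is

$$\sum_{q\in\mathbb Z_4}\log\frac{\text{rate}(q\to q+1)}{\text{rate}(q+1\to q)} .$$

This is a nonzero linear functional of the log-rates, and it vanishes on $\mathcal L$. By Proposition 2 it is nonzero on some $V(J_1,J_2,b)$. Fix these $J_1,J_2$, and call the affinity $\alpha_0(b)$.

As $b\to\infty$, the vector $V$ tends to an element of $\mathcal L$, so $\alpha_0(b)\to0$. We can therefore fix $b$ with $\alpha_0'(b)\ne0$. Exchanging $J_1$ and $J_2$ reflects the square and reverses the affinity. In particular $J_1\ne J_2$. Orient the cycle so that

$$(J_1-J_2)\,\alpha_0'(b)>0 .$$

Attach two fast spins $f,f'$, with local fields

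$$u=b+J_1x_1+J_2x_2,\qquad u'=b+J_2x_1+J_1x_2 .$$

The eight averaged rotor rates are empirical means over the drive. Let $\alpha$ be their affinity. Their expectations have affinity $\alpha_0(b)-\alpha_0(b)=0$.

By symmetry, take $\nu=1$. For any spin $i$, put

$$\xi_i=(P-1)^{-1/2}\sum_{\mu\ge2}A_i^\mu .$$

**Proposition 3.** *Place the rotor at $(y,-y)$, with $y=\operatorname{sign}\alpha$, and let $f,f'$ equilibrate in $A^1$. As $P\to\infty$, the sum of $\mathbb E[\xi_is_i]$ over these four spins tends to a constant $-c_0<0$.*

*Proof.* By the central limit theorem and the delta method, $\sqrt P\,\alpha$ and the four $\xi_i$ converge jointly to centered Gaussian variables that are independent of $A^1$. Call the first limit $G$.

By Gaussian integration by parts, $\operatorname{Cov}(G,\xi_i)$ equals $\sigma^2$ times the derivative of the affinity of the expected rates under a shift of the field on spin $i$. This gives $\sigma^2\alpha_0'(b)$ for $f$, its negative for $f'$, and zero for $x_1$ and $x_2$. In particular $G$ is nondegenerate, and

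$$\mathbb E[\xi_iy]\to\sqrt{2/\pi}\;\frac{\operatorname{Cov}(G,\xi_i)}{\sqrt{\operatorname{Var}G}} .$$

The function $m(u)=\mathbb E\tanh(u+A)$ is strictly increasing. In the limit, $f$ and $f'$ have conditional means $-m(b\pm y(J_1-J_2))$. Therefore

$$c_0=\sqrt{2/\pi}\;\frac{\sigma^2\alpha_0'(b)}{\sqrt{\operatorname{Var}G}}\,\big[m(b+J_1-J_2)-m(b-J_1+J_2)\big]>0 .\qquad∎$$

### B. The gear train

Put $n=\lceil\log_2N\rceil$ and $M=2^{n+1}-2$. A *block* contains $n$ rotors, with their fast spins, and one train of $n$ gears. Sharing the train keeps the number of spins per rotor bounded.

A gear consists of four slow spins restricted to the words

$$0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001 .$$

These encode a position $p_l\in\mathbb Z_8$, and an allowed single flip changes $p_l$ by $\pm1$. With $p_{n+1}=0$, require

$$e_l:=(p_l-2p_{l+1})\bmod8\ \in\{0,1,2\},\qquad l=1,\dots,n .$$

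The *count* $D=\sum_l2^{l-1}e_l$ lies in $[0,M]$ and satisfies $D\equiv p_1\pmod 8$. Turning gear 1 changes $D$ by $\pm1$. Turning gear $l\ge2$ changes $(e_{l-1},e_l)$ by $\pm(-2,1)$ and preserves $D$. Each of the values $D=0$ and $D=M$ corresponds to a single configuration of the train.

The train can always reach $D=0$ without increasing $D$. To do so, repeatedly turn back the first gear with $e_l>0$. This move is allowed and decreases $\sum_l3^le_l$. Exchanging $e_l$ with $2-e_l$ shows that the train can also reach $D=M$ without decreasing $D$.

Add two slow spins to the block, the flags *bottom* and *top*. Add two more for each rotor $j$, which record whether it is *locked* and whether it is *meshed*. Impose these rules:

- The bottom flag implies $D=0$, and the top flag implies $D=M$. Each implication is imposed gear by gear.
- Every rotor is locked, meshed, or both.
- A locked rotor has $q_j\in\{0,2\}$.
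- A meshed rotor has $d_j:=(q_j-p_1)\bmod4\in\{0,1\}$.
- A rotor that is both requires the bottom flag if $q_j=0$ and the top flag if $q_j=2$.

Altogether there are $O(n)$ constraints, each on at most eight spins. Call a slow configuration *legal* if it satisfies them all. On legal configurations, define the winding

$$\theta_j=\begin{cases}Mq_j/2&\text{if rotor }j\text{ is locked},\\ D+d_j&\text{if rotor }j\text{ is meshed}.\end{cases}$$

The two definitions agree when both apply, because $M\equiv2\pmod4$.

A legal step of rotor $j$ changes $\theta_j$ by the same $\pm1$. No other legal flip changes $\theta_j$. In particular, a step of gear 1 changes $D$ and $d_j$ by opposite amounts.

### C. Reduction to pair couplings

Each constraint is a conjunction of boundedly many clauses, one for each forbidden assignment.

**Proposition 4.** *Consider $K$ clauses, each on at most eight distinct binary variables. There is a quadratic polynomial $Q(x,z)$, with $O(K)$ extra binary variables $z$, that has the following properties.*

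1. *$Q$ is a sum of $O(K)$ nonnegative integer-valued terms, each with boundedly many variables and bounded coefficients. Each variable occurs in boundedly many terms.*
2. *The set $\{z:Q(x,z)=0\}$ is nonempty exactly when $x$ satisfies the clauses. It is then connected by single flips.*
3. *These sets intersect for any two solutions $x,x'$ that differ by one flip.*

*Proof.* Use values $0$ and $1$. For the $i$th occurrence of a literal $\ell$, introduce a relay $c_i$ and a token $t_i$. With $c_0=\ell$, add the terms $c_i(1-c_{i-1})$ and $t_i(1-c_i)$. For each clause, add $(S-1)(S-2)$, where $S$ is the sum of its tokens.

When $Q=0$, each clause has one or two active tokens, all on true literals. From such a state, switch on in order all relays of true literals. The tokens of each clause can then be moved among its true literals by additions and removals. This proves (2).

For (3), every clause contains a literal that is true in both $x$ and $x'$. Activate exactly the relays of the literals true in both, and one corresponding token per clause. ∎

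Apply Proposition 4 to a block, with the extra variables slow. Let $\mathcal Z=\{Q=0\}$. Every legal path lifts to a path in $\mathcal Z$. Give the block the energy

$$\Lambda Q+\lambda\cdot\#\{\text{meshed rotors}\}+\sum_j(f_ju_j+f_j'u_j'),\tag{2}$$

where $\lambda<\Lambda$ are multiples of $\log N$ chosen below.

To remove the static fields, give each term $F(s)$ of (2) its own slow spin $g$, and replace the term by $F(gs)$. Up to a constant, this contains only pair couplings. Arrange the new spins of the block in a chain, and add the penalty $\Lambda\sum_l(1-g_lg_{l+1})$.

The total penalty vanishes exactly when all the $g_l$ have a common value $g$ and the slow part of $gs$ lies in $\mathcal Z$. Reversing all spins and drive fields of a block preserves the dynamics, the law of the drive, and $W$. We may therefore assume $g=1$ in every block that starts with zero penalty.

A block has $n'=\Theta(n)$ spins and bounded degree. The network consists of $\lfloor N/n'\rfloor$ disjoint blocks, and any remaining spins are slow and uncoupled. Set $e^{-B_j}=\varepsilon$ on slow spins and $e^{-B_j}=1/\varepsilon$ on fast spins.

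### D. The trained state

Call the drive *typical* if all $|A_i^\mu|\le\log N$, and every $a_i^\pm$ and every averaged rotor rate lies within a factor $1\pm N^{-1/8}$ of its expectation. The summands have all moments and $\sqrt N\le P\le N$. Markov's inequality with a high moment shows that the drive is typical with probability $1-O(N^{-2})$.

Restrict the averaged chain of a block to $\mathcal Z$ by suppressing all other moves. Let $\alpha_j$ be the affinity of rotor $j$. Define $\phi_j$ on $\mathbb Z_4$ by $\phi_j(0)=0$ and

$$\log\frac{\text{rate}(q\to q+1)}{\text{rate}(q+1\to q)}=\frac{\alpha_j}4+\phi_j(q)-\phi_j(q+1).$$

By the properties of the winding, the restricted chain is reversible for the measure $\pi\propto e^{-U}$, where

$$U=\lambda\cdot\#\{\text{meshed}\}-\frac14\sum_j\alpha_j\theta_j+\sum_j\phi_j(q_j)+\sum_ih_is_i .\tag{3}$$

The last sum runs over the slow spins other than the rotors and the spins $g_l$.

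Let $U_0$ consist of the first two terms of (3), with the $d_j$ omitted from $\theta_j$. For a typical drive, $|U-U_0|\le Cn$, where $C$ does not depend on $\lambda$ or $\Lambda$.

The minimum of $U_0$ is attained with no rotor meshed, each locked at $q_j=2$ if $\alpha_j>0$ and at $q_j=0$ otherwise. A meshed rotor costs at least $\lambda$. A rotor locked at the wrong position costs $M|\alpha_j|/4$. Since $|\mathcal Z|\le2^{n'}$, we can fix $\lambda=O(\log N)$ so that, with $\pi$-probability at least $1-N^{-2}$,

$$\text{no rotor is meshed, and each rotor with }|\alpha_j|\ge N^{-3/4}\text{ is placed as in Proposition 3.}\tag{4}$$

**Proposition 5.** *There is a constant $a_0$, independent of $\Lambda$ and $\varepsilon$, with the following property. For a typical drive and any initial state, the restricted chain is within $N^{-3}$ of $\pi$ at all times after $N^{a_0}/\varepsilon$.*

*Proof.* We construct a path from any state to one fixed state $z_*$.

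First unlock all meshed rotors and lower the flags. Move the train monotonically to $D=M$ if the affinities of the meshed rotors have positive sum, and to $D=0$ otherwise. The meshed rotors can follow: set their $d_j$ to $1$ before each forward step of gear 1, and to $0$ before each backward step. At the end, set $d_j=0$, raise the appropriate flag, lock and unmesh these rotors, and lower the flag. None of these moves increases $U_0$.

Next treat the wrongly placed rotors one at a time. Bring the free train to the matching end, raise the flag, mesh and unlock the rotor, and lower the flag. Sweep to the other end and release the rotor as before. This raises $U_0$ temporarily by at most $\lambda$, with no net increase. Finally return the train to $D=0$.

Lift this path to $\mathcal Z$, ending at fixed values of the extra variables, and erase its loops. Along it, $U$ exceeds its initial value by at most $H=\lambda+2Cn$. Every allowed move has rate at least $\omega_{\min}=c\varepsilon e^{-\lambda/2}$.

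Apply Cauchy–Schwarz along these paths, as in [19]. For any function $F$,

$$\operatorname{Var}_\pi F\le\sum_z\pi(z)\big(F(z)-F(z_*)\big)^2\le\frac{|\mathcal Z|^2e^H}{\omega_{\min}}\sum_{\{z,z'\}}\pi(z)\bar\omega(z,z')\big(F(z)-F(z')\big)^2 .$$

The spectral gap is therefore at least $\varepsilon N^{-C}$. By (3), $\log(1/\min\pi)\le N^2$ for large $N$. The distance to $\pi$ at time $t$ is at most $(\min\pi)^{-1/2}e^{-t\cdot\text{gap}}$, which proves the claim. ∎

We now fix the remaining parameters, for $N^{a_0+1}\le\varepsilon T\le N^{a_0+1+k}$.

Under $\pi_0$, a block has nonzero penalty with probability at most $e^{Cn-\Lambda}$. For a typical drive, the averaged chain of the whole network leaves zero penalty at rate at most $CN\varepsilon e^{(\lambda-\Lambda)/2}$. Take $\Lambda$ to be a large multiple of $\log N$. The penalty then starts at zero and stays there, except with probability $O(N^{-2})$.

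With $\Lambda$ fixed, Proposition 1 applies with $\Omega=\varepsilon N^{C}$ and $\Gamma=1/\varepsilon$. Take $\varepsilon=N^{-a_1}$, with $a_1$ so large that its errors are $O(N^{-2})$. Put $a=a_0+a_1+1$.

Up to a total variation error $O(N^{-2})$, the trained blocks now have the following *ideal law*. Given the drive, each block independently draws its slow spins from (3), and then equilibrates its fast spins in $A^1$. Under this law the blocks, together with their fields, are independent and identically distributed.

### E. The absorbed work

Let $W_b$ be the contribution of one block to $W$ under the ideal law. In this subsection, scalar products run over that block.

*The mean.* The law is invariant under permutations of $A^2,\dots,A^P$. Hence

$$\mathbb EW_b^{\rm familiar}-\mathbb EW_b^{\rm novel}=\mathbb E[A^2\cdot s]=\frac{\mathbb E[\xi\cdot s]}{\sqrt{P-1}} .$$

The probability that $|\alpha_j|<N^{-3/4}$ tends to zero, because $\sqrt P\,\alpha_j$ has a nondegenerate limit and $P\le N$. By (4), Proposition 3 and Cauchy–Schwarz, each rotor and its two fast spins contribute $-c_0+o(1)$ to $\mathbb E[\xi\cdot s]$.

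Every other spin contributes $o(1)$, uniformly. Indeed, deleting the last sum in (3) changes the law by $O(nN^{-1/8})$, and makes the configuration independent of the fields on those spins.

Summing over blocks, the novel mean exceeds the familiar mean by at least

$$c\,N/\sqrt P .\tag{5}$$

*The variance.* Let $\psi_i(z,A)$ be centered in $A\sim\mathcal N(0,\sigma^2)$, with bounded second moments, for each of at most four values of $z$. Suppose that the joint law of random labels $(z_i)$ and the fields is invariant under permuting a set $S$ of at least $P-1$ field indices. Averaging over $S$ gives, for each $\mu\in S$,

$$\mathbb E\Big(\sum_i\psi_i(z_i,A_i^\mu)\Big)^2\le\sum_{i,l}\sum_{z,z'}\mathbb E\,\Big|\frac1{|S|}\sum_{\rho\in S}\psi_i(z,A_i^\rho)\psi_l(z',A_l^\rho)\Big|\le Cn+\frac{Cn^2}{\sqrt P}\le C'n .\tag{6}$$

Thus $\mathbb E(A^2\cdot s)^2\le Cn$. The same bound is immediate for a novel field. The slow spins are symmetric in all $P$ fields, so (6) also bounds their contribution to $A^1\cdot s$.

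For a fast spin $i$, put $\chi(u)=\mathbb E[A\tanh(u+A)]$ and write

$$A_i^1f_i=A_i^1\big[f_i+\tanh(u_i+A_i^1)\big]-\big[A_i^1\tanh(u_i+A_i^1)-\chi(u_i)\big]-\chi(u_i).$$

The first terms are independent and centered given the drive and the slow spins. The second terms obey (6). The sum of the third terms is constant when all rotors are locked, because the two parking positions exchange $u$ and $u'$. By (4), all rotors are locked except with probability $O(N^{-2})$. Hence $\operatorname{Var}W_b\le Cn$ in both cases.

*The error.* Clip each $W_b$ at $\pm2n'\log N$. This does not increase its variance. The probability that any clipping occurs, and the change in the means, are smaller than every power of $N$. Outside an event of equally small probability, the leftover spins contribute $O(\log^2N)$ to $W$.

Place the threshold halfway between the two means. By (5) and Bernstein's inequality, either error has probability at most

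$$\exp\Big(-\frac{cN^2/P}{N+N\log^2N/\sqrt P}\Big)+O(N^{-2})\le e^{-c'N/P}+\frac1N .$$

This proves Theorem 1. ∎

## VII. Proofs of the limits

The relative entropy of the familiar law with respect to the novel law is $I=I(s;A^\mu\mid A^\nu)$. The Pinsker and Bretagnolle–Huber inequalities give $\Delta^2\le I/2$ and $\mathcal E\ge e^{-I}/4$. Since the fields are independent and exchangeable,

$$(P-1)\,I\le I\big(s;(A^\mu)_{\mu\ne\nu}\,\big|\,\nu,A^\nu\big).\tag{7}$$

The right side is at most $N\log2$. This proves Theorem 2(a).

### A. Uncoupled spins

Reveal the schedule of presentations and the index $\mu$ to the readout, drawing a dummy index in the novel case. This can only increase $\Delta$. Given this information, different sites are independent.

Let $\varrho$ be the supremum, over $0<u\le T$, of the fraction of the last $u$ time units spent in field $\mu$. The maximal ergodic inequality gives $\mathbb P(\varrho>z)\le1/(Pz)$.

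Consider one spin, with $\gamma=e^{-B_j}$. In a field $A$ it is resampled from equilibrium at rate $2\gamma\cosh A$. Let $p$ be its probability of ending at $+1$, given $A_j^\nu$ and $A_j^\mu$. Let $p_0$ be the same probability when resamplings during presentations of field $\mu$ are deleted. Then $p_0$ does not depend on $A_j^\mu$.

The two spins can differ only if the last resampling occurred in field $\mu$. Integration by parts gives

$$|p-p_0|\le\cosh A_j^\mu\int_0^T\mathbf 1\{\text{field }\mu\text{ at time }T-u\}\,2\gamma e^{-2\gamma u}\,du\le\varrho\cosh A_j^\mu .$$

The resampling times do not depend on the signs of the fields. Hence $p_0$ is a convex combination of $1/2$ and $e^{-A_j^\nu}/(2\cosh A_j^\nu)$, and

$$p_0(1-p_0)\ge\frac1{4\cosh^2A_j^\nu}.$$

This site therefore carries information at most $\mathbb E[(p-p_0)^2/(p_0(1-p_0))]\le C\varrho^2$. Summing over sites gives $\Delta\le1/(Pz)+C\sqrt N\,z$. Optimizing $z$ proves Theorem 2(b). ∎

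### B. Arbitrary couplings

We use the relative entropy method [18]. Let $p_t$ be the law of the configuration at time $t$, given the drive and the schedule. Let $\pi_h\propto\pi_0e^{-h\cdot s}$, and write $s^j$ for $s$ with spin $j$ flipped.

During a presentation of field $\mu$, the inequality $\log z\le z-1$ gives

$$\frac d{dt}\mathrm{KL}(p_t\|\pi_h)=\sum_{s,j}p_t(s)\,\omega_j(s,A^\mu)\log\frac{p_t(s^j)\pi_h(s)}{p_t(s)\pi_h(s^j)}\le\sum_sp_t(s)Y_\mu(s),$$

where

$$Y_\mu(s)=\sum_j\omega_j(s,0)\Big[e^{s_j(2h_j-A_j^\mu)}-e^{s_jA_j^\mu}\Big].$$

The definition of $h$ gives $\sum_\mu Y_\mu=0$.

Let $L_\mu$ be the generator in field $\mu$. Over the presentation that starts at time $t$, the relative entropy grows by at most $p_t(Y_\mu)+\frac12\|L_\mu Y_\mu\|_\infty$. The first term has mean zero, because $\mu$ is independent of the past.

The $j$th term of $Y_\mu$ depends only on spin $j$ and its neighbors, and its absolute value is at most $r_je^{2|h_j|+|A_j^\mu|}$. Since $a_j^+a_j^-\ge1$, we have $e^{|h_j|}\le\max(a_j^+,a_j^-)$, whose moments are bounded uniformly in $P$. Thus $\mathbb E\|L_\mu Y_\mu\|_\infty\le CR$, and

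$$\mathbb E\,\mathrm{KL}(p_T\|\pi_h)\le\mathbb E\,\mathrm{KL}(\pi_0\|\pi_h)+CTR .$$

Put $K=\mathbb E\,\mathrm{KL}(p_T\|\pi_0)$. Since $\pi_0$ has zero magnetization, the last inequality reads

$$K\le-\mathbb E[h\cdot s]+CTR .$$

The $h_j$ are independent and symmetric. The Donsker–Varadhan inequality, with $s$ drawn independently from $\pi_0$ as the reference, gives

$$-2\,\mathbb E[h\cdot s]\le K+N\log\mathbb Ee^{2h_1}.$$

Moreover,

$$\mathbb Ee^{2h_1}=1+\mathbb E\frac{(a_1^+-a_1^-)^2}{2a_1^+a_1^-}\le1+\frac{e^{2\sigma^2}-1}P .$$

Combining these bounds gives $K\le(e^{2\sigma^2}-1)N/P+2CTR$. The right side of (7) is at most $K$, which proves Theorem 2(c). ∎

### C. The random glass

We prove Corollary 1. Here $r_j=e^{-B}\exp\sum_k|J_{jk}|$. The degrees and couplings have all exponential moments bounded uniformly in $N$, so

$$\mathbb ER\le\mathbb E\sum_j(1+\deg j)\,r_j^2\le CNe^{-2B}.$$

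Theorem 2(c) then gives

$$\mathbb E\Delta\le C\frac{\sqrt N}P\Big(1+t\sqrt{P/T}\Big).$$

Also $\Delta\le T/P$, since a field that was never presented is indistinguishable from a novel one. Together these give

$$\mathbb E\Delta\le C\sqrt N/P+C\big(t\sqrt N/P\big)^{2/3},$$

which proves (i).

In the limit of (ii), Proposition 1 shows that $s$ has law $\pi_h$, independently of $\nu$. The bound on $\Delta$ follows from Theorem 2(c). It remains to treat $P\ll\sqrt N$.

Let $\bar A=P^{-1}\sum_\mu A^\mu$, whose coordinates have variance $v=\sigma^2/P$. Permuting the $P$ field values separately at each site leaves $h$ unchanged. Given $s$ and the unordered values at every site, the variables $A_j^\mu-\bar A_j$ are therefore centered and independent across sites. Hence

$$W^{\rm familiar}=O_{\mathbb P}(\sqrt N),\qquad W^{\rm novel}=-\bar A\cdot s+O_{\mathbb P}(\sqrt N).$$

Write $h=\bar A+\zeta$. The vector $\zeta$ depends only on the differences $A^\mu-\bar A$, so it is independent of $\bar A$. Let $Z(\cdot)$ be the partition function as a function of the static field. Condition on $J$ and $\zeta$. For $0\le z\le1$, Gaussian integration by parts gives

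$$\frac d{dz}\mathbb E\log Z(\zeta+z\bar A)=zv\sum_j\mathbb E\big(1-\langle s_j\rangle^2\big)\ge zv\sum_j\mathbb E\operatorname{sech}^2\Big(\sum_k|J_{jk}|+|\zeta_j|+|\bar A_j|\Big).$$

The inequality bounds the variance of $s_j$ from below by its conditional variance given the other spins.

With high probability, at least half the sites have $\sum_k|J_{jk}|+|\zeta_j|\le C$. The derivative is then at least $6c\,zvN$ for some $c>0$. The Gaussian Poincaré inequality bounds the conditional variance of $\log Z(h)$ by $vN$. Since $vN\to\infty$, we obtain $Z(h)/Z(\zeta)\ge e^{2cvN}$ with high probability. On this event,

$$\pi_h(\bar A\cdot s>-cvN)\le e^{cvN}\,\frac{Z(\zeta)}{Z(h)}\le e^{-cvN}.$$

Because $vN\gg\sqrt N$, the threshold $cvN/2$ separates the two cases. ∎

## VIII. Discussion

Couplings can raise the capacity of driven spins from $O(\sqrt N)$ to order $N$, and the simplest thermodynamic readout detects the full gain up to a constant. A random glass in its rapid-switching steady state does not realize this gain.

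### A. Feasibility and scope

The network of Theorem 1 is engineered. Its constants and training exponent are large, and we have not optimized them. The proof uses two barrier heights and energies of order $\log N$. It covers a polynomial window of training times and does not describe the infinite-time steady state, in which the constraints are eventually violated.

The upper bounds concern a single final configuration and a readout that does not know the drive. The autoencoders of [1,2] are trained on many trials with the same drives, so the bounds do not apply to them. The estimate of 15 fields for 256 spins is consistent with the square-root scale, although those simulations lie outside the limit in Corollary 1(ii).

### B. Opportunities

Three questions remain open. The first is whether extensive capacity is possible with bounded couplings and a common barrier. The second is whether a random glass can pass the square-root scale after very long training at a finite switching rate, which Corollary 1 does not exclude. The third is how much heat extensive learning must dissipate.
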